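# On the Optimal Rate of Payoff-Based Learning of Local Nash Equilibria in General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast players who observe only their own gradients can converge to a local Nash equilibrium of a general-sum game. Suppose there are $n\ge2$ players and the Jacobian of the game has condition number $\kappa$. We show that every differentiable learning rule that rests at equilibrium needs, in the worst case, at least $n(\kappa^n-1)\log(1/\varepsilon)$ rounds to reduce the error by a factor $\varepsilon$. This holds whatever memory the rule uses and however it varies over time. We then construct a periodic linear rule that needs $O(\kappa^n\log(\kappa/\varepsilon))$ rounds, with a constant depending only on the dimension. The optimal exponent is therefore the number of players, however many variables each controls. The rule can also be tuned so that, among the critical points with this conditioning, the linearly stable ones are exactly the differential Nash equilibria. The construction rests on a regularized inverse of the Jacobian that players can evaluate by probing the game.

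## 1 Introduction

Whether players can reach an equilibrium by reacting to their own payoffs is an old question in economics and control. It has returned in machine learning, where adversarial training and multi-agent reinforcement learning involve several learners that each follow the gradient of a different cost. In these applications one wants to know both whether the learners converge and how many rounds they need.

For one player and for two-player zero-sum games, the local rate is well understood. If $\kappa$ is the condition number of the Jacobian at the solution, each constant-factor reduction of the error takes on the order of $\sqrt\kappa$ rounds in the first case and $\kappa$ rounds in the second (Nesterov, 2004; Azizian et al., 2020; Shugart and Altschuler, 2025). Ibrahim et al. (2020) posed the question of optimal linear rates for differentiable games. They proved spectral lower bounds for stationary linear methods with $n$ players, which are tight for $n=1$.

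In general-sum games even local convergence is delicate. Gradient play can be repelled by Nash equilibria and attracted to other critical points (Mazumdar et al., 2020), and no stationary memoryless uncoupled dynamics can stabilize the equilibrium of every game (Hart and Mas-Colell, 2003). Memory helps in particular games (Shamma and Arslan, 2005). Toonsi and Shamma (2023, 2025) showed that each regular completely mixed equilibrium of a finite game is stabilized by some payoff-based dynamics with memory. They also showed that no time-invariant dynamics of this kind works for all games. Periodic controllers are known to overcome related obstructions in control (Anderson and Moore, 1981; Khargonekar et al., 1985).

These results leave the optimal rate of payoff-based learning in general-sum games open, even for two players. We show that the answer is of order $\kappa^n$ rounds per constant factor of accuracy. The lower bound comes from a ring of players and covers nonlinear, time-varying rules with unlimited memory. The main work is the matching upper bound, which must handle every pattern of interaction with one rule. We replace the least-squares inverse of the Jacobian by the logarithmic derivative of a polynomial built from its minors. The players can compute the Taylor coefficients of this object, and the location of the polynomial's zeros determines how many coefficients they need.

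Section 2 describes the model, states the main theorem and proves the lower bound. Section 3 constructs the regularized inverse. Section 4 turns it into a learning rule and identifies the critical points that the rule attracts. Section 5 gives two examples. The appendices contain two refinements and the classical results we use.

## 2 Preliminaries

There are $n\ge2$ players. Player $i$ chooses $x^i\in\mathbb R^{d_i}$ to minimize a cost $f_i\in C^2(\mathbb R^d,\mathbb R)$, where $d=\sum_i d_i$. We write $I_i\subset[d]$ for the coordinates of player $i$, and set
$$\omega=(\omega_1,\dots,\omega_n)=(D_1f_1,\dots,D_nf_n),\qquad J=D\omega,\qquad S=\operatorname{diag}(D^2_{11}f_1,\dots,D^2_{nn}f_n).$$
Thus $S$ is the block-diagonal part of $J$, and it is symmetric. Norms are Euclidean or spectral, and $\rho(\cdot)$ is the spectral radius. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line.

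**Definition 1.** A point $x^*$ is *critical* if $\omega(x^*)=0$. It is a *local Nash equilibrium* if each $x^{*i}$ locally minimizes $f_i$ when the other strategies are held fixed. It is a *differential Nash equilibrium* if it is critical and $S(x^*)\succ0$ (Ratliff et al., 2013). A matrix $J$ is *$\kappa$-conditioned* if $\|J\|\le1$ and $\|J^{-1}\|\le\kappa$. A critical point is $\kappa$-conditioned if its Jacobian is.

The bound $\|J\|\le1$ fixes the unit of cost. Every local Nash equilibrium is critical and has $S\succeq0$. Completely mixed equilibria of finite games are included, with $S=0$.

**Definition 2.** A *payoff-based rule* is a family of differentiable maps $\Phi^i_t$, chosen independently of the costs, that generate play by
$$x^i_t=\Phi^i_t\big(x^i_0,\ \omega_i(x_0),\dots,\omega_i(x_{t-1})\big)$$
and satisfy $\Phi^i_t(y,0,\dots,0)=y$.

The last condition says that a player who has seen only zero gradients does not move. The name follows Toonsi and Shamma (2023): in a finite game, $\omega_i$ records the payoff differences between the actions of player $i$. The definition covers gradient play with any step-size schedule, alternating updates, momentum, extragradient and optimistic methods, and multiplicative weights in the interior of the simplex. Different players may use different methods.

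At a critical point $x^*$, let $M_t=\partial x_t/\partial x_0$. The chain rule gives
$$M_t=I+\sum_{s<t}\Gamma_{t,s}\,J(x^*)\,M_s, \tag{1}$$
where the matrices $\Gamma_{t,s}$ are block diagonal and depend only on the rule and on $x^*$. A guarantee $\|x_T-x^*\|\le\varepsilon\|x_0-x^*\|$ on any neighborhood of $x^*$ implies $\|M_T\|\le\varepsilon$.

Fix $d_1,\dots,d_n$. Let $T^*(\kappa,\varepsilon)$ be the least $T$ for which some payoff-based rule has $\|M_T\|\le\varepsilon$ at every $\kappa$-conditioned local Nash equilibrium of every game with these dimensions.

**Theorem 3.** *For all $n\ge2$, $\kappa\ge2$ and $0<\varepsilon\le1/2$,*
$$n(\kappa^n-1)\log\frac1\varepsilon\ \le\ T^*(\kappa,\varepsilon)\ \le\ C\kappa^n\log\frac\kappa\varepsilon .$$
*In particular, $T^*(\kappa,\varepsilon)=\Theta_d(\kappa^n\log(1/\varepsilon))$ whenever $\varepsilon\le1/\kappa$.*

The two bounds follow from Theorems 5 and 11.

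### 2.1 Limits of payoff-based rules in general-sum games

The hard games are scaled versions of the example of Jordan (1993), which also underlies the impossibility results of Hart and Mas-Colell (2003) and Toonsi and Shamma (2023).

**Example 4 (Ring games).** Write $x^i=(y_i,\bar x^i)$ with $y_i\in\mathbb R$. For $\lambda\in[1/\kappa,1]$ and $\sigma\in\{-1,1\}$, let
$$f_i=\lambda y_iy_{i+1}+\tfrac12\|\bar x^i\|^2\quad(i<n),\qquad f_n=\sigma\lambda y_ny_1+\tfrac12\|\bar x^n\|^2 .$$
The origin is a Nash equilibrium and the only critical point. Every singular value of $J$ is $\lambda$ or $1$, so the origin is $\kappa$-conditioned.

**Theorem 5.** *Let $\kappa>1$, and fix a payoff-based rule.*

*(a) If $\|M_T\|\le\varepsilon<1$ in all ring games, then $T\ge n(\kappa^n-1)\log(1/\varepsilon)$.*

*(b) In some fixed ring game, $\limsup_t\|M_t\|^{1/t}\ge1-\dfrac1{n(\kappa^n-1)}$.*

**Proof.** Write $J=J_0+\lambda\Pi_\sigma$, where $J_0$ is a constant block-diagonal matrix and $\Pi_\sigma$ shifts the player index cyclically by one. By (1), $M_t$ is a sum of products of constant block-diagonal matrices and at most $t$ factors $\lambda\Pi_\sigma$. Such a product contributes to the $(1,1)$ block only if it has $nk$ of these factors for some integer $k$. It then uses the signed edge of the ring exactly $k$ times.

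The $(y_1,y_1)$ entry of $M_t$ is therefore $p_t(\xi)$, where $\xi=\sigma\lambda^n$ and $p_t$ is a polynomial of degree at most $t/n$ that depends only on the rule. When $\lambda=0$, the $y_1$ direction lies in the kernel of $J$, so (1) gives $p_t(0)=1$.

Define $q_t$ by $q_t(\xi^2)=\frac12(p_t(\xi)+p_t(-\xi))$, and put $\delta=\kappa^{-n}$. Then $q_t(0)=1$, $\deg q_t\le t/(2n)$, and $\xi^2$ ranges over $[\delta^2,1]$. By the Bernstein–Walsh inequality (Proposition 14), there is a probability measure $\nu$ on this interval, independent of $t$, such that
$$\int\log|q_t|\,d\nu\ \ge\ -\gamma t,\qquad \gamma:=\frac1{2n}\log\frac{1+\delta}{1-\delta}\le\frac1{n(\kappa^n-1)} . \tag{2}$$
Under the hypothesis of (a), $|q_T|\le\varepsilon$ on the interval, and (a) follows.

For (b), suppose that $\limsup_t\|M_t\|^{1/t}<e^{-\gamma}$ in every ring game. Then $\limsup_t t^{-1}\log|q_t|<-\gamma$ at every point of $[\delta^2,1]$. In particular, the $q_t$ are pointwise bounded, so by Baire's theorem they are uniformly bounded on a subinterval. Proposition 14 then bounds $t^{-1}\log|q_t|$ from above, uniformly on $[\delta^2,1]$. The reverse Fatou lemma now contradicts (2). Since $e^{-\gamma}\ge1-\gamma$, this proves (b). ∎

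A player's move comes back to that player multiplied by $\pm\lambda^n$, and the rule must work without knowing either the sign or the size of this factor. Part (a) also holds for randomized rules, with $\mathbb E\|M_T\|$ in place of $\|M_T\|$: apply the proof to $\mathbb E\,p_T$. Appendix A shows that the exponent is unchanged when each cost is strongly convex in the player's own variable.

The lower bounds of Ibrahim et al. (2020) grow at most linearly in their condition numbers. Those of Hart and Mansour (2010) are exponential in the number of players, but they concern the communication needed in games with exponentially large payoff tables. A ring game is described by two parameters.

## 3 Constructing a regularized inverse

A central planner could approach a critical point along the direction $(J^TJ+\lambda I)^{-1}J^T\omega$. Mazumdar et al. (2019) use this direction in zero-sum games, and consensus optimization uses $J^T\omega$ (Mescheder et al., 2017). In a general-sum game, a payoff-based rule cannot multiply by $J^T$.

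To see what it can do, regard an entry $J_{ab}$ with $a\in I_i$ and $b\in I_j$ as an edge $i\to j$. By (1), every monomial in the $(i,j)$ block of $M_t$ is a product along a walk from $i$ to $j$. We need an approximate inverse made of such walks.

Call a pair of sets $A,B\subset[d]$ *balanced* if $|A\cap I_i|=|B\cap I_i|$ for every player $i$. Let $J_{AB}$ be the submatrix with rows $A$ and columns $B$, and let the empty determinant be $1$. Define
$$Z(z_1,\dots,z_n)=\sum_{(A,B)\text{ balanced}}(\det J_{AB})^2\prod_{i=1}^nz_i^{|A\cap I_i|},\qquad Z(z)=Z(z,\dots,z).$$
Our regularized inverse is the matrix $Q(z)$ with entries
$$Q_{ab}(z)=\frac1{2Z(z)}\,\frac{\partial Z(z)}{\partial J_{ba}} . \tag{3}$$
With a single block, $Z(z)=\det(I+zJ^TJ)$ and $Q(z)=(J^TJ+z^{-1}I)^{-1}J^T$. With any number of blocks, $Q(0)=0$ and the coefficient of $z^d$ in $Z(z)$ is $(\det J)^2$. Hence $Q(z)\to J^{-1}$ as $z\to\infty$ whenever $J$ is invertible.

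We will recover this limit from the Taylor coefficients of $Q$ at zero. The plan is borrowed from approximate counting, where a zero-free region is combined with the locality of the coefficients of $\log Z$ (Barvinok, 2016; Patel and Regts, 2017).

### 3.1 Location of the zeros

A polynomial is *stable* if it is nonzero whenever all its variables lie in the open upper half-plane.

**Lemma 6.** *Fix a player $i$ and positive values of $z_j$ for all $j\ne i$. As a polynomial in $z_i$, $Z$ has only negative real zeros.*

**Proof.** Consider
$$H(s,t)=\det\big(\operatorname{diag}(s_jI_{d_j})+J\operatorname{diag}(t_jI_{d_j})J^T\big).$$
If all $s_j,t_j$ lie in the upper half-plane, the matrix has positive definite imaginary part and is therefore invertible. So $H$ is stable. The Cauchy–Binet formula, applied to $[\,I\ \ J\,]$, gives
$$H(s,t)=\sum_{|A|=|B|}(\det J_{AB})^2\prod_js_j^{\,d_j-|A\cap I_j|}\,t_j^{\,|B\cap I_j|}.$$
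For each $j\ne i$, substitute $t_j=z_js_j$ and take the coefficient of $s_j^{d_j}$. The substitution preserves stability because $z_j>0$. The coefficient is obtained by differentiating and setting $s_j=0$, so the result is stable or identically zero (Proposition 15).

The surviving pairs are balanced at every $j\neq i$. They are also balanced at $i$, because $|A|=|B|$. The result is thus $s_i^{d_i}Z$ evaluated at $z_i=t_i/s_i$, which is not identically zero. Every point outside $(-\infty,0]$ is a ratio of two points of the upper half-plane, so $Z$ has no zeros there. Finally, $Z\ge1$ at $z_i=0$. ∎

**Theorem 7.** *Let $J$ be $\kappa$-conditioned. All zeros of the monic polynomial $\chi(\zeta)=\zeta^dZ(1/\zeta)$ lie in*
$$\Omega=\{\zeta:\ r_0\le|\zeta|\le r_1,\ |\arg\zeta|\ge\pi/n\},\qquad r_0=\frac1{2d\kappa^2},\quad r_1=2d.$$

**Proof.** We first bound the arguments. Let $F(w)=Z(e^{w_1},\dots,e^{w_n})$, and let $u\in\mathbb R^n$. For $a>0$ and $|\alpha|<\pi$ we have $|1+ae^{\mathrm i\alpha}|\ge(1+a)\cos(\alpha/2)$. Factoring $Z$ in the variable $z_j$ by Lemma 6 therefore gives
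$$|F(u+\mathrm i\alpha e_j)|\ge\cos(\alpha/2)^d\,F(u).$$
Since $Z$ has nonnegative coefficients and degree at most $d$, we also have
$$|F(u+\mathrm i\theta)-F(u+\mathrm i\theta')|\le d\,\|\theta-\theta'\|_\infty F(u)\qquad(\theta,\theta'\in\mathbb R^n).$$
Let $O$ be the union, over all $j$ and all $|\alpha|<\pi$, of the open $\ell_\infty$ balls with center $\alpha e_j$ and radius $\cos(\alpha/2)^d/d$. This set is open and connected, and the two inequalities show that $F\neq0$ on $\mathbb R^n+\mathrm iO$.

By Bochner's tube theorem (Proposition 16), $1/F$ extends holomorphically to $\mathbb R^n+\mathrm i\operatorname{conv}(O)$. The product of the extension with $F$ is identically $1$, so $F$ has no zeros in this larger tube. The convex hull contains $\{\theta:\|\theta\|_1<\pi\}$. Taking all coordinates equal shows that $Z(z)\ne0$ for $|\arg z|<\pi/n$, and the same then holds for $\chi$.

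To bound the moduli, write $\chi(\zeta)=\sum_kb_k\zeta^{d-k}$. Here $b_0=1$ and $b_d=(\det J)^2$. Each $b_k$ is nonnegative and at most the sum of the squares of all $k\times k$ minors. That sum is the $k$th elementary symmetric function of the squared singular values of $J$. Hence
$$b_k\le\binom dk,\qquad \frac{b_{d-k}}{b_d}\le\binom dk\kappa^{2k}.$$
Since $(1+\frac1{2d})^d<2$, the term $\zeta^d$ exceeds the sum of the others in modulus when $|\zeta|\ge r_1$. The term $b_d$ does so when $|\zeta|\le r_0$. ∎

Zero-free sectors for determinantal polynomials with partition constraints were obtained by Alimohammadi et al. (2021), also starting from stability. We need the exact angle $\pi/n$, because it becomes the exponent in Theorem 3. Positivity of the coefficients alone gives only $\pi/d$.

### 3.2 Computing the Taylor coefficients

Suppose the players have played $x$ and recorded their gradients. Fix $h>0$. A *probe* with a vector $y$, whose block $y^i$ is held by player $i$, is a round in which they play $x+hy$. Player $i$ then forms the response
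$$h^{-1}\big(\omega_i(x+hy)-\omega_i(x)\big).$$
In this subsection $\omega$ is affine, so the response is $(Jy)^i$. In particular, if player $j$ holds a number $s$, one probe delivers $J_{ab}s$ to player $i$, for any chosen $a\in I_i$ and $b\in I_j$. A *linear protocol* consists of probes and of fixed linear operations that each player applies to the numbers it holds.

Write $Q(z)=\sum_{k\ge1}Q_kz^k$ near zero.

**Proposition 8.** *For every $N\ge1$ there is a linear protocol, independent of $J$, that uses at most $CN$ probes and gives each player its block of $Q_k\,\omega(x)$ for all $k\le N$.*

**Proof.** We describe a class of power series that can be computed with a bounded number of probes per degree, and then show that it contains the entries of $Q(1)$.

*Step 1: computable series.* Let $\phi$ be a formal power series in the entries of $J$, with homogeneous parts $\phi_0,\phi_1,\dots$. We write $\phi\in\mathcal R_{ij}$ if two conditions hold. First, $\phi_0=0$ unless $i=j$. Second, there is a linear protocol that runs in stages $k=0,1,\dots$, with a bounded number of probes per stage, such that:

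- player $j$ receives an arbitrary input $s_k$ at the end of stage $k$;
- player $i$ obtains $\sum_{l<k}\phi_{k-l}s_l$ during stage $k$.

By the first condition, player $i$ then knows the full output $\sum_{l\le k}\phi_{k-l}s_l$ at the end of stage $k$.

Each $\mathcal R_{ij}$ is a vector space. We have $1\in\mathcal R_{ii}$, and $J_{ab}\in\mathcal R_{ij}$ for $a\in I_i$, $b\in I_j$. There are two further closure properties.

If $\phi\in\mathcal R_{ij}$ and $\psi\in\mathcal R_{jj'}$, then $\phi\psi\in\mathcal R_{ij'}$. To see this, use the full outputs $o_k$ of the protocol for $\psi$ as the inputs of the protocol for $\phi$. Then
$$\sum_{l<k}(\phi\psi)_{k-l}s_l=\sum_{l<k}\phi_{k-l}o_l+\phi_0\sum_{l<k}\psi_{k-l}s_l .$$
The last term vanishes unless $i=j$, so player $i$ has both terms during stage $k$.

If $\phi\in\mathcal R_{ii}$ and $\phi_0=0$, then $(1-\phi)^{-1}\in\mathcal R_{ii}$. Here player $i$ feeds $o_k=s_k+\sum_{l<k}\phi_{k-l}o_l$ back into the protocol for $\phi$. The required quantity $o_k-s_k$ is available during stage $k$.

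The product property has the following consequence. A product of entries of $J$ along a walk from $i$ to $j$ lies in $\mathcal R_{ij}$. It stays there when multiplied by elements of $\mathcal R_{ll}$, for any players $l$ that the walk visits.

*Step 2: a recursion for $Z$.* For a set $U$ of players, let $Z_U$ be the polynomial $Z(1)$ formed from the blocks of $J$ indexed by $U$, with $Z_\emptyset=1$. Each $Z_U$ has constant term $1$, so ratios of these polynomials are formal power series. Expand
$$(\det J_{AB})^2=\sum_{\tau,\tau'}\operatorname{sgn}(\tau^{-1}\tau')\prod_{a\in A}J_{a\tau(a)}J_{a\tau'(a)},$$
where $\tau,\tau'$ range over the bijections from $A$ to $B$. Each term defines a directed multigraph on the players. Balance says that every vertex has equal in-degree and out-degree. Every connected component therefore has an Euler circuit.

Fix $i\in U$. The terms of $Z_U$ with no edge at $i$ sum to $Z_{U\setminus i}$. In any other term, let $W$ be the vertex set of the component containing $i$. Both bijections split into a part on $W$ and a part on $U\setminus W$. The sign factors accordingly, and the second part ranges over all terms of $Z_{U\setminus W}$. Thus
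$$Z_U=Z_{U\setminus i}+\sum_{W:\ i\in W\subset U}K_W\,Z_{U\setminus W}, \tag{4}$$
where $K_W$ is the sum of the nonconstant terms whose graph is connected with vertex set $W$. This is the deletion recursion for a polymer model (see Scott and Sokal, 2005).

*Step 3: ratios.* We claim that $Z_{U\setminus i}/Z_U\in\mathcal R_{ii}$ for all $i\in U$, and use induction on $|U|$. By (4),
$$\frac{Z_U}{Z_{U\setminus i}}=1+\sum_WK_W\frac{Z_{U\setminus W}}{Z_{U\setminus i}} .$$
Remove the players $l\in W\setminus i$ one at a time. This writes the ratio on the right as a product of factors $Z_{U'\setminus l}/Z_{U'}$ with $|U'|<|U|$, and each such factor lies in $\mathcal R_{ll}$. When $W=\{i\}$ the product is empty, which covers the base case. Each monomial of $K_W$ is a closed walk from $i$ that visits all of $W$. By Step 1 the sum lies in $\mathcal R_{ii}$, and it has no constant term. The inversion property proves the claim.

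*Step 4: the entries of $Q$.* Let $a\in I_i$ and $b\in I_j$, and take $U=[n]$ in (4). On the right side, $J_{ba}$ occurs only in the factors $K_W$. Hence
$$Q_{ab}(1)=\frac12\sum_{W\ni i}\frac{\partial K_W}{\partial J_{ba}}\cdot\frac{Z_{[n]\setminus W}}{Z_{[n]}} .$$
Each monomial of the derivative is an Euler circuit with one edge $j\to i$ removed. It is thus a walk from $i$ to $j$ that visits all of $W$. By Step 3, the ratio is a product of elements of $\mathcal R_{ll}$ with $l\in W$. It follows that $Q_{ab}(1)\in\mathcal R_{ij}$. The number of probes per stage is bounded in terms of $d$.

The coefficient of $z^k$ in $Z(z)$ is homogeneous of degree $2k$ in $J$, so $Q_k$ is the homogeneous part of $Q(1)$ of degree $2k-1$. For each pair $(a,b)$, run the protocol for $2N$ stages, with $s_0$ equal to coordinate $b$ of $\omega(x)$ and all later inputs zero. Summing the outputs of stage $2k-1$ over $b$ gives coordinate $a$ of $Q_k\omega(x)$. ∎

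## 4 Polynomial approximation

The Taylor series of $Q$ does not converge for large $z$, so truncating it will not approximate $J^{-1}$. Instead we weight its terms by the coefficients of a polynomial that equals $1$ at the origin and is small on $\Omega$. Such polynomials are a standard tool in the study of matrix iterations (Driscoll et al., 1998). In our setting they must be small at the zeros of $\chi$, rather than at the eigenvalues of $J$.

**Lemma 9.** *For every $N\ge1$ there is a real polynomial $p$ of degree at most $N$ such that $p(0)=1$ and*
$$|p(\zeta)|\le CN\exp(-cN\kappa^{-n})\qquad\text{whenever }\operatorname{dist}(\zeta,\Omega)\le N^{-2}.$$

**Proof.** The set $\Omega$ is compact and connected, and its complement is connected. Let $\varphi$ map the complement conformally onto $\{|w|>1\}$ with $\varphi(\infty)=\infty$. The function $g=\log|\varphi|$ is positive and harmonic on $\mathbb C\setminus\Omega$. We first show that
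$$g(0)\ge c\kappa^{-n}. \tag{5}$$
The minimum principle gives $g(\zeta)\ge\log(|\zeta|/r_1)$ for $|\zeta|>r_1$. On the region $\{re^{\mathrm i\theta}:r_0<r<2r_1,\ |\theta|<\pi/n\}$, consider the harmonic function
$$v(re^{\mathrm i\theta})=(r^{n/2}-r_0^nr^{-n/2})\cos(n\theta/2).$$
It vanishes on the two sides and on the inner arc. On the outer arc, $v\le(2r_1)^{n/2}$ and $g\ge\log2$. Thus $g\ge(\log2)(2r_1)^{-n/2}v$ throughout the region, and
$$g(2r_0)\ge\frac{\log2}2\Big(\frac{r_0}{r_1}\Big)^{n/2}=\frac{\log2}2\,(2d\kappa)^{-n}.$$
The function $\zeta\mapsto g(r_0\zeta)$ is positive and harmonic on $\{|\zeta|<1\}\cup\{|\arg\zeta|<\pi/n\}$, a domain that depends only on $n$. Harnack's inequality gives $g(0)\ge c\,g(2r_0)$, which proves (5).

Let $F_N$ be the $N$th Faber polynomial of $\Omega$, and let $\psi=\varphi^{-1}$. For $\zeta\in\Omega$, the function $f(u)=1/(\psi(1/u)-\zeta)$ is univalent in the unit disc and vanishes at $0$. Proposition 17 gives
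$$\Big|\sum_{k\ge0}F_k(\zeta)u^k\Big|=\Big|\frac{uf'(u)}{f(u)}\Big|\le\frac{1+|u|}{1-|u|}.$$
Cauchy's estimate on the circle $|u|=N/(N+1)$ yields $|F_N|\le e(2N+1)\le9N$ on $\Omega$. The difference $F_N-\varphi^N$ is holomorphic off $\Omega$, including at infinity. By the maximum principle, $|F_N(0)|\ge e^{Ng(0)}-10N$.

If $e^{Ng(0)}\ge20N$, take $p=F_N/F_N(0)$. Otherwise take $p=1$. In both cases $|p|\le20Ne^{-Ng(0)}$ on $\Omega$. Since $\Omega$ is symmetric under conjugation, replacing the coefficients of $p$ by their real parts preserves this bound.

Finally, every point of $\Omega$ lies on a radial segment in $\Omega$ of length $r_1-r_0\ge2$. By Proposition 14, the bound grows by a factor of at most $e^3$ within distance $N^{-2}$ of $\Omega$. ∎

**Theorem 10.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. There are an integer $N\le C\kappa^n\log(\kappa/\varepsilon)$ and real numbers $p_1,\dots,p_N$ such that, for every $\kappa$-conditioned $J$, the matrix $P=\sum_{k=1}^Np_kQ_k$ satisfies $\|I-PJ\|\le\varepsilon/2$.*

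**Proof.** Take $p(\zeta)=1+\sum_{k=1}^Np_k\zeta^k$ from Lemma 9, and put $E(z)=I-Q(z)J$. By (3), $Z(z)E(z)$ is a matrix polynomial in $z$ of degree at most $d$. Its coefficient of $z^d$ is
$$(\det J)^2I-(\det J)\operatorname{adj}(J)J=0 .$$
Hence $E(1/\zeta)/\zeta=L(\zeta)/\chi(\zeta)$ for a matrix polynomial $L$ of degree less than $d$. The coefficients of $L$ are fixed polynomials in the entries of $J$, so their norms are at most $C$. Integrating term by term over a large circle gives
$$I-PJ=\frac1{2\pi\mathrm i}\oint p(\zeta)E(1/\zeta)\frac{d\zeta}\zeta=\frac1{2\pi\mathrm i}\oint\frac{p(\zeta)L(\zeta)}{\chi(\zeta)}\,d\zeta .$$
Move the contour to the boundary of the union of the discs of radius $N^{-2}$ about the zeros of $\chi$. This contour has length at most $2\pi dN^{-2}$, and $|\chi|\ge N^{-2d}$ on it. By Theorem 7 it lies within $N^{-2}$ of $\Omega$. Thus $\|L\|\le C$ on it and Lemma 9 applies. We obtain
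$$\|I-PJ\|\le CN^{2d}e^{-cN\kappa^{-n}}\le C\kappa^{2dn}e^{-cN\kappa^{-n}/2}.$$
The right side is at most $\varepsilon/2$ once $N$ is a large enough multiple of $\kappa^n\log(\kappa/\varepsilon)$. ∎

The players can now carry out an approximate Newton step. Such a step is attracted to every $\kappa$-conditioned critical point, whether or not it is an equilibrium. To select equilibria we use an idea from Mazumdar et al. (2019), who cancel the Jacobian of a zero-sum game with a regularized inverse so that the linearization becomes $S$. We multiply the Newton direction by a polynomial in $S$, which each player can evaluate by probing alone.

> **Algorithm 1 (one period).**
>
> **Input:** $\kappa$, $\varepsilon$, a weight $\beta\in\{\varepsilon/2,\,1\}$, a probe size $h$, and the current strategies $x$.
>
> 1. Play $x$. Each player $i$ records $\omega_i(x)$.
> 2. Run the protocol of Proposition 8 and form $u=\sum_{k=1}^Np_kQ_k\,\omega(x)$, with $N$ and $p_k$ from Theorem 10. Set $w\leftarrow u$.
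> 3. Repeat $m=\lceil2\kappa\log(2/\varepsilon)\rceil$ times: for each $i$ in turn, player $i$ alone probes with $w^i$ and subtracts its own response from $w^i$.
> 4. Each player sets $x^i\leftarrow x^i-u^i+\beta w^i$.

When $\omega$ is not affine, the players apply the same linear operations to the responses they actually receive.

### 4.1 Local behavior of the periodic rule

**Theorem 11.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. Algorithm 1 is a payoff-based rule with period $T\le C\kappa^n\log(\kappa/\varepsilon)$. At every $\kappa$-conditioned critical point $x^*$ of every game, it has the following properties.*

*(a) Let $\beta=\varepsilon/2$. If $x^*$ is a local Nash equilibrium, then $\|M_T\|\le\varepsilon$. If $S$ has an eigenvalue at most $-1/\kappa$, then $\rho(M_T)>1$.*

*(b) Let $\beta=1$. Then $\rho(M_T)<1$ if and only if $x^*$ is a differential Nash equilibrium. If $S\succeq I/\kappa$, then $\|M_T\|\le\varepsilon$. If $S$ has a negative eigenvalue, then $\rho(M_T)>1$.*

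**Proof.** Each strategy played is the player's initial strategy plus a fixed linear function of its own past gradients, so Definition 2 is satisfied. The period is at most $1+CN+nm$, which gives the stated bound.

By (1), $M_T$ depends on the game only through $J(x^*)$. We may therefore compute it for the affine field $J(x^*)(x-x^*)$. Put $\Delta=I-PJ$ and $G=I-\beta(I-S)^m$. Step 3 produces $w=(I-S)^mu$, so
$$M_T=I-G(I-\Delta)=\beta(I-S)^m+G\Delta,\qquad\|\Delta\|\le\varepsilon/2 . \tag{6}$$
Since $\|S\|\le\|J\|\le1$, we always have $G\preceq I$. If $S\succeq0$, then also $G\succeq0$, and
$$\|M_T\|\le\beta\|(I-S)^m\|+\varepsilon/2 .$$
This proves the norm bound in (a). It proves the one in (b) because $(1-1/\kappa)^m\le\varepsilon/2$.

For the spectral claims, note that the range of $G$ is invariant under $M_T$. On this range define $V(e)=e^TG^+e$, where $G^+$ is the pseudoinverse. With $y=(I-\Delta)e$,
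$$V(M_Te)-V(e)=-2e^Ty+y^TGy\le-2e^Ty+\|y\|^2=\|\Delta e\|^2-\|e\|^2\le-\tfrac12\|e\|^2 . \tag{7}$$
If $G\succ0$, then $V$ is a strict Lyapunov function on $\mathbb R^d$, and $\rho(M_T)<1$. If $G$ is singular, (6) shows that $1$ is an eigenvalue of $M_T$. If $G$ has a negative eigenvalue, choose $e$ in its range with $V(e)<0$. Since $|V(\cdot)|\le\|G^+\|\,\|\cdot\|^2$, inequality (7) gives
$$-V(M_T^ke)\ge\Big(1+\frac1{2\|G^+\|}\Big)^k\,|V(e)| ,$$
so $\rho(M_T)>1$.

When $\beta=1$, the eigenvalues of $G$ have the same signs as those of $S$, which completes (b). When $\beta=\varepsilon/2$, we have $\beta(1+1/\kappa)^m>1$. An eigenvalue of $S$ that is at most $-1/\kappa$ then gives a negative eigenvalue of $G$, which completes (a). ∎

Part (a) completes the proof of Theorem 3. In quadratic games the error after $k$ periods is exactly $M_T^k(x_0-x^*)$, so convergence is global. For other games, Appendix B gives an explicit region of attraction.

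Part (b) shows that exact selection of equilibria costs nothing further in the rate. Gradient descent-ascent and its optimistic variant lack this property even in zero-sum games (Daskalakis and Panageas, 2018). Mazumdar et al. (2019) obtain it for two-player zero-sum games using Jacobian-vector products. Theorem 11 provides it for any number of players with arbitrary costs, when each sees only its own gradient.

## 5 Examples

### 5.1 Ring games

Consider Example 4 with $d_i=1$. It is the mixed extension of a game in which each player has the actions $\pm1$ and $y_i$ is the mean action. The only nonzero balanced minors are the empty one and the full determinant, so
$$Z(z)=1+\lambda^{2n}z^n,\qquad I-Q(z)J=\frac1{1+\lambda^{2n}z^n}\,I .$$
The zeros of $\chi$ are the $n$th roots of $-\lambda^{2n}$, and $I-PJ$ is the identity times the average of $p$ over these roots. Two of them have arguments $\pm\pi/n$, so the angle in Theorem 7 cannot be increased.

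For $\kappa=10$, Theorem 5 requires at least $2997$ rounds per factor $e$ of accuracy with three players. With ten players it requires about $10^{11}$.

### 5.2 Teams that share gradients

Suppose the players are divided into $k$ teams, and the members of a team pool their gradients while keeping their own costs. Section 3, Lemma 9 and Theorem 10 do not use symmetry of the diagonal blocks, and their proofs also apply to a single block. We may therefore take the teams as the blocks in Step 2 of Algorithm 1 and leave Step 3 unchanged. This gives the conclusions of Theorem 11 with period $C\kappa^k\log(\kappa/\varepsilon)$.

For $k\ge2$, a ring through one member of each team gives the matching lower bound. The exponent thus counts the parties that do not share gradients.

## 6 Discussion

We have shown that the optimal local rate of payoff-based learning in $n$-player general-sum games is $1-\Theta_d(\kappa^{-n})$ per round, and that a periodic linear rule attains it. Two-player general-sum games are quadratically harder in $\kappa$ than zero-sum games, and each further player costs another factor of $\kappa$.

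The lower bound uses both differentiability and rest at equilibrium. It does not apply to rules that experiment at equilibrium, such as regret testing (Foster and Young, 2006) or extremum seeking (Frihauf et al., 2012). Nor does it apply to nondifferentiable rules, or to players who know their cost functions or observe their opponents' strategies. A faster method must leave the model in some such way.

The upper bound is a complexity result, and we do not propose Algorithm 1 as a practical method. Its constant grows very quickly with $d$, and it needs exact gradients, a common clock and a bound on $\kappa$. Outside quadratic games its guarantees are local, and it may have periodic orbits away from the critical points. For constant $\varepsilon$, a factor $\log\kappa$ separates our two bounds.

Two questions remain open. The first is whether, for fixed $n$, the constant can be made polynomial in $d$. The second is which exponent is optimal when the players interact through a given sparse graph.

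## Appendix A. Lower bound with strongly convex costs

At the equilibrium of a ring game, each player is indifferent in one direction. The next result shows that this is not the cause of slow convergence. It also shows that the exponent in Theorem 11(b) is optimal.

**Proposition 12.** *Let $\kappa\ge4$ and $\varepsilon<1/2$. Suppose a payoff-based rule has $\|M_T\|\le\varepsilon$ at every $\kappa$-conditioned critical point with $S\succeq I/\kappa$. Then*
$$T\ge n\left(\frac{(\kappa-1)^n-1}{2^n+1}-1\right)\log\frac1{2\varepsilon}.$$

**Proof.** Put $a=1/\kappa$, add $ay_i^2/2$ to each cost $f_i$ in Example 4, and restrict $\lambda$ to $[2a,1-a]$. Then $S\succeq aI$ and $J$ is $\kappa$-conditioned.

Let $v$ be the vector with $y_i=(-a/\lambda)^{i-1}$ and $\bar x^i=0$, so that $\|v\|\le2$. Set $\xi=\sigma\lambda^n$ and $\xi_0=(-a)^n$. The vector $Jv$ vanishes except in the coordinate $y_n$, where it equals $\lambda^{1-n}(\xi-\xi_0)$.

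By (1), $M_T=I+YJ$, where $Y$ is a sum of products of constant block-diagonal matrices and at most $T-1$ factors $J$. Counting edges of the ring as in Theorem 5, the $(y_1,y_n)$ entry of $Y$ is $\lambda^{n-1}q(\xi)$, where the polynomial $q$ is zero or has degree at most $T/n-1$. The $y_1$ coordinate of $M_Tv$ is therefore $1+(\xi-\xi_0)q(\xi)$.

This is a polynomial in $\xi-\xi_0$ of degree at most $T/n$ with constant term $1$. Its modulus is at most $2\varepsilon$ whenever
$$(2^n+1)a^n\le|\xi-\xi_0|\le(1-a)^n-a^n .$$
After rescaling the variable, (2) applies with $\delta=(2^n+1)/((\kappa-1)^n-1)$ and $\gamma\le1/(n(\delta^{-1}-1))$. This gives the claim. ∎

## Appendix B. Region of attraction

**Proposition 13.** *Run Algorithm 1 with $\beta=\varepsilon/2$ and a sufficiently small probe size $h$, depending only on $d,\kappa,\varepsilon$. Suppose that $\omega$ is $1$-Lipschitz, that $J$ is $\Lambda$-Lipschitz, and that $x^*$ is a $(\kappa/2)$-conditioned local Nash equilibrium. If $\|x_0-x^*\|\le\varepsilon/(4\kappa\Lambda)$, then $\|x_T-x^*\|\le2\varepsilon\|x_0-x^*\|$.*

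**Proof.** Let $e=x_0-x^*$, and evaluate $J,S,P,G,\Delta$ at $x_0$. Then $J$ is $\kappa$-conditioned and $S\succeq-\Lambda\|e\|I$. Moreover, $\omega(x_0)=Je+r$ with $\|r\|\le\Lambda\|e\|^2/2$.

First suppose that every probe returned exactly $Jy$. The new error would be
$$\beta(I-S)^me+G\Delta e-GPr .$$
Since $m\le3\kappa\log(2/\varepsilon)$, we have $m\Lambda\|e\|\le\frac34\varepsilon\log(2/\varepsilon)\le0.52$. Hence $0\preceq\beta(I-S)^m\preceq0.85\,\varepsilon I$, and $\|G\|\le1$. Also $\|P\|=\|(I-\Delta)J^{-1}\|\le5\kappa/4$. The three terms therefore have total norm at most $(0.85+0.5+0.16)\,\varepsilon\|e\|$.

An actual response has norm at most $\|y\|$ and differs from $Jy$ by at most $h\Lambda\|y\|^2/2$. The algorithm applies finitely many fixed linear operations to the responses. Every probe vector is thus bounded by a constant times $\|e\|$, and the output changes by at most $C'h\Lambda\|e\|^2$. Both constants depend only on $d,\kappa,\varepsilon$. For $h\le1/C'$ this change is at most $\varepsilon\|e\|/8$, which proves the claim. ∎

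## Appendix C. Classical results used

**Proposition 14** (Bernstein–Walsh; see Ransford, 1995, Chapters 4 and 5). *Let $\Sigma\subset\mathbb C$ be a segment, and let $g_\Sigma$ be the Green function of its complement with pole at infinity. For $\zeta\notin\Sigma$, let $\nu$ be harmonic measure on $\Sigma$ seen from $\zeta$. Every nonzero polynomial $q$ satisfies*
$$\log|q(\zeta)|-(\deg q)\,g_\Sigma(\zeta)\le\int\log|q|\,d\nu\le\log\max_\Sigma|q| .$$
*For $\Sigma=[-1,1]$, $\cosh g_\Sigma(\zeta)=(|\zeta-1|+|\zeta+1|)/2$. In particular, $g_{[\delta^2,1]}(0)=\log\frac{1+\delta}{1-\delta}$, and $g_\Sigma\le3\sqrt r$ within distance $r\le1$ of any segment of length at least $2$.*

**Proposition 15** (Wagner, 2011, Lemma 2.4). *Differentiating a stable polynomial in one variable, or setting one variable to a real value, gives a polynomial that is stable or identically zero.*

**Proposition 16** (Bochner; see Hörmander, 1990, Theorem 2.5.10). *If $O\subset\mathbb R^n$ is open and connected, then every holomorphic function on $\mathbb R^n+\mathrm iO$ extends holomorphically to $\mathbb R^n+\mathrm i\operatorname{conv}(O)$.*

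**Proposition 17** (see Duren, 1983, Chapters 2 and 4).

*(a) If $f$ is univalent in the unit disc and $f(0)=0$, then $|uf'(u)/f(u)|\le(1+|u|)/(1-|u|)$.*

*(b) Let $\varphi$ map the complement of a compact set $\Omega$ conformally onto $\{|w|>1\}$, fixing infinity, and let $\psi=\varphi^{-1}$. The Faber polynomial $F_k$ is the polynomial part of $\varphi^k$ at infinity. For $\zeta\in\Omega$ and $|w|>1$,*
$$\frac{w\psi'(w)}{\psi(w)-\zeta}=\sum_{k\ge0}F_k(\zeta)\,w^{-k}.$$
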